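# On the Subgraph Kernel: Hardness on Binary Trees and the Limits of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to compare two graphs is to count their pairs of isomorphic connected subgraphs. Gärtner, Flach and Wrobel proved that the resulting kernel is *NP*-hard to compute. Their proof leaves two possibilities open: the kernel might be easy on simple graphs, and it might be easy to approximate.

This paper examines both. It is shown that, for every efficiently computable sequence of positive weights, the kernel is #*P*-hard already on unlabeled trees of maximum degree three. Among forests of bounded degree, excluding any one such tree as a topological minor makes the kernel polynomial. It is also shown that approximation on general graphs is *NP*-hard if subgraphs with $m$ edges have weight at least $m^{-O(m)}$, and possible in subexponential time if they have weight $m^{-\omega(m)}$. For geometric weights even a factor of $2^{n^{2-\varepsilon}}$ is *NP*-hard on graphs with $n$ vertices. Finally, an exact algorithm with running time $n^{O(n)}$ is given.

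## 1 Introduction

Kernel methods access their data only through inner products of feature vectors. When the data are graphs, an obvious choice is to have one feature for each connected graph, recording how often it occurs as a subgraph. These features determine a graph up to isomorphism. The question is what their inner product, the *subgraph kernel*, costs to evaluate.

Gärtner, Flach and Wrobel [5, Proposition 2] showed that it is *NP*-hard, and this is still the standard reason for preferring less expressive kernels [2]. Their reduction recovers a single hard feature, the number of Hamiltonian paths, from a signed sum of kernel values. It therefore does not apply to trees of bounded degree, where every single feature can be computed by dynamic programming. Because it relies on cancellation, it does not rule out approximation either.

We strengthen their theorem in both respects. Our main result is that the kernel is #*P*-hard on unlabeled trees of maximum degree three, whichever weights are used. A matching algorithm then classifies all classes of bounded-degree forests that are closed under topological minors. Our second result locates the rate of decay of the weights at which approximation becomes *NP*-hard.

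Section 1.1 explains the ideas and section 2 fixes notation. Section 3 proves hardness on trees, and section 4 hardness of approximation. Section 5 contains the algorithms. Earlier work is discussed in section 6, and section 7 concludes.

### 1.1 Motivation and Approach

On trees of bounded degree the difficulty comes from symmetry. Consider a rooted tree whose root has two branches, in which a shape $X$ occurs $f_1(X)$ and $f_2(X)$ times. Compare it with a tree whose two branches both contain every shape once. A pair of shapes $X,Y$ can be placed in the second tree in two ways, unless $X=Y$. So the number of isomorphic pairs that use both branches is

$$2\Big(\sum_X f_1(X)\Big)\Big(\sum_X f_2(X)\Big)-\sum_X f_1(X)f_2(X).$$

Now place $t$ branches below a complete binary tree. The corresponding expansion contains the term $\sum_X f_1(X)\cdots f_t(X)$, in which one shape has to satisfy $t$ constraints at once. We show that the coefficient of this term never vanishes, and that the term can be isolated by interpolation. All shapes that survive have the same size, so the weights do not interfere.

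Hardness of approximation needs a reduction without cancellation. We attach many leaves to every vertex of a graph and of a path. A common subgraph that misses even one of the original vertices loses access to a fraction of the leaves, and this lowers the count exponentially.

## 2 Graphs, Trees and Kernels

This section collects the definitions used below.

### 2.1 Basic Terminology and Notation

Graphs are unlabeled and have no parallel edges. Hardness for labeled graphs follows by giving everything the same label. Unless stated otherwise, each result holds in two settings: for directed graphs as in [5], and for simple undirected graphs. In the directed setting, isomorphisms respect directions, while connectivity, degrees and being a tree refer to the underlying graph.

We write $[p]=\{1,\dots,p\}$. For a statement $\mathcal A$, the value $\mathbf 1[\mathcal A]$ is 1 if $\mathcal A$ holds and 0 otherwise.

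**Definition 1** ([5]). *For each connected graph $H$, up to isomorphism, let $\Phi_H(G)$ be $\lambda_{|\mathcal E(H)|}$ times the number of subgraphs of $G$ isomorphic to $H$. The subgraph kernel is*

$$k(G,G')=\langle\Phi(G),\Phi(G')\rangle=\sum_{m\ge0}w_mN_m(G,G').$$

*Here $w_m=\lambda_m^2$, and $N_m(G,G')$ is the number of pairs $(S,S')$ of isomorphic connected subgraphs of $G$ and $G'$ with $m$ edges.*

Throughout, $(w_m)$ is a fixed sequence of rationals, computable in time polynomial in $m$, with $w_0\ge0$ and $w_m>0$ for $m\ge1$. By $n$ we denote the larger of the two numbers of vertices. A connected subgraph with at least one edge is determined by its edges, so

$$N_0\le n^2,\qquad N_m\le n^{4m}\quad(m\ge1).\tag{1}$$

Also, $N_1>0$ whenever $N_m>0$ for some $m\ge1$.

Hardness refers to polynomial-time Turing reductions. To approximate $k$ within a factor $\alpha$ is to output a number between $k/\alpha$ and $\alpha k$.

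### 2.2 Rooted Trees

A *root subtree* of a rooted tree $T$ is a subtree containing the root. For a rooted tree $H$, let $c(H,T)$ be the number of root subtrees of $T$ that are isomorphic to $H$ as rooted trees. Sums over rooted trees range over isomorphism types. A rooted tree is *binary* if every vertex has at most two children. In the directed setting, all trees in section 3 are directed away from the root.

For $A\subseteq[p]$, the *caterpillar* $Y_A$ consists of a path $u_1,\dots,u_{p+2}$ rooted at $u_1$, with one additional leaf attached to $u_i$ for each $i\in A$. Different sets give non-isomorphic rooted trees, since $A$ records the depths of the vertices with two children.

Let $Y_A^-$ be $Y_A$ without $u_{p+2}$. The root subtrees of $Y_A$ containing $u_{p+2}$ are the trees $Y_B$ with $B\subseteq A$. Hence

$$c(X,Y_A)-c(X,Y_A^-)=\mathbf 1[X\simeq Y_B\text{ for some }B\subseteq A].\tag{2}$$

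As $u_{p+2}$ is the only vertex of its depth, we also have $c(Y_B,Y_{[p]})=1$ for all $B$.

### 2.3 Equality Patterns

Suppose that a function $F$ of tuples $\mathbf b=(b_1,\dots,b_t)$ depends only on which entries are equal. By Möbius inversion over the partitions $P$ of $[t]$, there are coefficients $\mu(P)$ such that

$$F(\mathbf b)=\sum_P\mu(P)\,\mathbf 1[\mathbf b\text{ is constant on every block of }P].\tag{3}$$

We write $|P|$ for the number of blocks of $P$.

## 3 The Subgraph Kernel on Trees

In this section, *the oracle* returns the value of $k$ on any two trees of maximum degree at most three. We first use it to evaluate a rooted version of the kernel.

**Proposition 1.** *Let $T,T'$ be binary rooted trees, each with fewer than $L$ vertices. Then*

$$k_L(T,T')=\sum_H w_{L+|\mathcal E(H)|}\,c(H,T)\,c(H,T')$$

*can be computed with four oracle calls, in time polynomial in $L$.*

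*Proof.* Let $T_j$ arise from $T$ by attaching a path of $j$ new edges above the root, and call the far end of this path the *tip*. Define $T'_j$ likewise. These trees have maximum degree at most three. The subtrees of $T_L$ that avoid its tip are those of $T_{L-1}$. Thus

$$\langle\Phi(T_L)-\Phi(T_{L-1}),\ \Phi(T'_L)-\Phi(T'_{L-1})\rangle\tag{4}$$

is the total weight of the isomorphic pairs $(S,S')$ in which both subtrees contain their tips.

For such a pair there is an isomorphism taking tip to tip. In the directed setting, the tip is the only vertex of indegree zero. In the undirected setting, if $S$ is a path, then the tip is one of its ends. Otherwise $S$ has vertices of degree three. They all lie in $T$, so the tip is the only leaf of $S$ at distance at least $L$ from them. The same holds for $S'$.

For each $m<L$ there is exactly one such pair with $m$ edges. All other pairs contain the two attached paths entirely. So (4) equals $w_0+\dots+w_{L-1}+k_L(T,T')$. □

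Next we describe the symmetry on which the reduction rests.

**Definition 2.** *Let $t=2^d$. The automorphism group $\Gamma_d$ of the complete binary rooted tree of depth $d$ permutes its $t$ leaves, and hence the positions of any $t$-tuple $\mathbf b$. Let $o(\mathbf b)$ be the size of the orbit of $\mathbf b$.*

The stabilizer of $\mathbf b$ depends only on which entries are equal, so $o$ has an expansion (3).

**Proposition 2.** *In the expansion (3) of $o$, the partition with a single block has coefficient*

$$\mu_d=\prod_{j=1}^d\big(1-2^{2^j-1}\big)\ne0.$$

*Proof.* For positive integers $a$ and $q$, let $M_d(a)=\sum_O|O|^a$, where $O$ ranges over the orbits of $\Gamma_d$ on $[q]^t$. Then

$$M_d(2)=\sum_{\mathbf b\in[q]^t}o(\mathbf b)=\sum_P\mu(P)\,q^{|P|},$$

so the desired number is the coefficient of $q$ in $M_d(2)$.

An orbit of $\Gamma_{d+1}$ corresponds to an unordered pair of orbits $O,O'$ of $\Gamma_d$. Its size is $2|O||O'|$ if $O\ne O'$, and $|O|^2$ otherwise. Therefore $M_0(a)=q$ and

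$$M_{d+1}(a)=2^{a-1}\big(M_d(a)^2-M_d(2a)\big)+M_d(2a).$$

By induction every $M_d(a)$ is a polynomial in $q$ without constant term, so its square has no linear term. The linear coefficient of $M_{d+1}(a)$ is thus $1-2^{a-1}$ times that of $M_d(2a)$. Applying this with $a=2,4,\dots,2^d$ gives the formula. □

The following proposition allows us to place a signed sum of caterpillars below each leaf of the complete binary tree.

**Definition 3.** *A signed list of length $R$ for a function $f$ on the subsets of $[p]$ is a representation $f(B)=\sum_{j=1}^R\epsilon_j\mathbf 1[B\subseteq A_j]$ with $\epsilon_j\in\{1,-1\}$ and $A_j\subseteq[p]$.*

**Proposition 3.** *Let $t=2^d$ and $R\ge1$, and let $f_1,\dots,f_t$ be given by signed lists of length at most $R$. With the oracle one can compute*

$$Z=\sum_{B_1,\dots,B_t\subseteq[p]}w_{s+|B_1|+\dots+|B_t|}\;o(B_1,\dots,B_t)\prod_{i=1}^tf_i(B_i)$$

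*in time polynomial in $t,p,R$. Here $s$ is an explicit, polynomially bounded integer that depends only on $t,p,R$.*

*Proof.* In the list for $f_i$, replace each $\mathbf 1[B\subseteq A]$ by $c(X,Y_A)-c(X,Y_A^-)$. By (2), the resulting function of a rooted tree $X$ equals $f_i(B)$ if $X\simeq Y_B$, and vanishes if $X$ is none of the $Y_B$. Collecting signs, write this function as $g_i^+-g_i^-$ with

$$g_i^\pm(X)=\sum_{Y\in\mathcal L_i^\pm}c(X,Y),$$

where $\mathcal L_i^+$ and $\mathcal L_i^-$ are lists of at most $R$ binary trees each.

Put $\ell=\lceil\log_2(2tR)\rceil$. For $x,y\in\{0,\dots,t\}$ we build a tree $T(x,y)$ from the complete binary tree of depth $d+\ell$. Call its part of depth at most $d$ the *top*, and number the vertices of depth $d$ from 1 to $t$. For each $i$, take $x$ copies of every member of $\mathcal L_i^+$ and $y$ copies of every member of $\mathcal L_i^-$. Make the roots of these copies children of distinct leaves below vertex $i$. There are $2^\ell\ge2tR$ such leaves, which is enough.

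For rooted trees $\mathbf X=(X_1,\dots,X_t)$, let $H(\mathbf X)$ consist of the top together with, for each $i$, a path of $\ell+1$ edges from vertex $i$ to the root of $X_i$. Then $H(\mathbf X)\simeq H(\mathbf X')$ exactly when the two tuples of isomorphism types lie in the same orbit of $\Gamma_d$. Our second tree is

$$T'=H(Y_{[p]},\dots,Y_{[p]}).$$

The trees $T(x,y)$ and $T'$ are binary and have fewer than $L=2^{d+\ell}(2p+4)$ vertices.

Now $k_L(T(x,y),T')$ is the sum of $w_{L+|\mathcal E(S)|}\,c(S,T')$ over all root subtrees $S$ of $T(x,y)$. If $c(S,T')>0$, then no vertex of $S$ of depth $d,\dots,d+\ell$ has two children. So if $S$ contains vertex $i$, its part from $i$ downwards has one of two forms:

- a path with $a\le\ell$ edges, which can be chosen in $2^a$ ways;
- a path with $\ell+1$ edges ending in the root of a tree of some type $X_i$, which can be chosen in $xg_i^+(X_i)+yg_i^-(X_i)$ ways.

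The type of $S$ is determined by its intersection with the top and by the types of these parts. Hence $k_L(T(x,y),T')$ is a polynomial in $x,y$ of total degree at most $t$. Its homogeneous part of degree $t$ comes from the subtrees with $t$ parts of the second form, and equals

$$\sum_{\mathbf X}w_{L+|\mathcal E(H(\mathbf X))|}\;c(H(\mathbf X),T')\prod_{i=1}^t\big(xg_i^+(X_i)+yg_i^-(X_i)\big).\tag{5}$$

Using Proposition 1 we evaluate the polynomial on $\{0,\dots,t\}^2$ and interpolate. We then evaluate its part (5) at $(x,y)=(1,-1)$.

Only tuples $\mathbf X=(Y_{B_1},\dots,Y_{B_t})$ survive, and for them the product is $\prod_if_i(B_i)$. Since $c(Y_B,Y_{[p]})=1$, every tuple in the orbit of $\mathbf X$ occurs exactly once in $T'$. Thus $c(H(\mathbf X),T')=o(B_1,\dots,B_t)$. Counting the edges of $H(\mathbf X)$ shows that the value is $Z$, with $s=L+2t-2+t(\ell+p+2)$. □

We can now prove the main result.

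**Theorem 1.** *For every weight sequence, computing the subgraph kernel of two unlabeled trees of maximum degree at most three is #P-hard.*

*Proof.* Counting the perfect matchings of an undirected graph $F$ is #*P*-hard [14]. We may assume that $F$ has an even number $r$ of vertices and a nonempty edge set $E$. Choose $t=2^d$ with $r\le t<2r$. List the vertices as $v_1,\dots,v_t$, with repetitions, so that each occurs at least once.

Identify $[p]$ with the disjoint union of $E$ and a set of *tags* $z_1,\dots,z_t$. Let $D_i$ be the set of edges at $v_i$, and let $\overline{D_i}=[p]\setminus D_i$. For $q\in\{0,\dots,t\}$ define

$$\chi_i(B)=\sum_{e\in D_i}\big(\mathbf 1[B\subseteq\overline{D_i}\cup\{e\}]-\mathbf 1[B\subseteq\overline{D_i}]\big),$$

$$\tau_q(B)=\sum_{a=1}^q\big(\mathbf 1[B\subseteq E\cup\{z_a\}]-\mathbf 1[B\subseteq E]\big).$$

The function $\chi_i$ indicates that $B$ contains exactly one edge at $v_i$. The function $\tau_q$ indicates that $B$ contains exactly one tag, and that this tag is among the first $q$.

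Since $\mathbf 1[B\subseteq A]\,\mathbf 1[B\subseteq A']=\mathbf 1[B\subseteq A\cap A']$, the product $f_i=\chi_i\tau_q$ has a signed list of length at most $R=4t|E|$. We apply Proposition 3 with this $R$, so that $s$ does not depend on $q$. Writing $B_i=A_i\cup\{z_{a_i}\}$, we obtain

$$Z(q)=\sum_{A_1,\dots,A_t\subseteq E}w_{s+t+\sum_i|A_i|}\prod_i\chi_i(A_i)\sum_{\mathbf a\in[q]^t}o\big((A_1,a_1),\dots,(A_t,a_t)\big).$$

By (3), the inner sum equals

$$\sum_P\mu(P)\,q^{|P|}\,\mathbf 1[(A_1,\dots,A_t)\text{ is constant on every block of }P].$$

So $Z(q)$ is a polynomial of degree at most $t$, and we find its coefficients from $Z(0),\dots,Z(t)$. Only the partition with one block contributes to the linear coefficient, which is therefore

$$\mu_d\sum_{A\subseteq E}w_{s+t+t|A|}\prod_i\chi_i(A).$$

The product is 1 if $A$ is a perfect matching and 0 otherwise. Every perfect matching has $r/2$ edges. Hence the coefficient is the number of perfect matchings multiplied by $\mu_d\,w_{s+t+tr/2}$. This factor is nonzero by Proposition 2. It is computable in polynomial time, as $\mu_d$ has $O(t)$ bits. Dividing by it completes the reduction. □

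Neither the complexity class nor the degree can be improved. Tree isomorphism is decidable in polynomial time, so on trees $N_m$ is in #*P* and the kernel can be computed with a #*P* oracle. Graphs of maximum degree two have only $O(n^2)$ connected subgraphs, which can be compared directly.

**Corollary 1.** *Computing the squared distance $\|\Phi(T)-\Phi(T')\|^2$ is #P-hard on the same trees.*

*Proof.* The reduction uses the oracle only through (4), and

$$2\langle a-b,a'-b'\rangle=\|a-b'\|^2+\|b-a'\|^2-\|a-a'\|^2-\|b-b'\|^2.\qquad\square$$

## 4 Approximating the Subgraph Kernel

In this section we return to general graphs. The first result covers geometric weights as well as weights of the form $\beta^m/m!$. Both proofs use the inequality $\binom{a'}{j}\le(a'/a)^j\binom aj$ for integers $0\le a'\le a$, $a\ge1$. In both, the number $r$ of vertices of the input graph may be assumed to be sufficiently large.

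**Theorem 2.** *Suppose that, for some constant $C$, we have $w_m\ge m^{-Cm}$ for all large $m$. Then there is an $\eta>0$ such that approximating the subgraph kernel within a factor $2^{n^\eta}$ is NP-hard, even if one of the graphs is a tree.*

*Proof.* We may take $C$ to be a positive integer. Since the weights are computable in polynomial time, there is an integer $b\ge1$ with $w_m\le2^{(m+2)^b}$ for all $m$.

We reduce from the Hamiltonian path problem [8]. Given a graph $F$ with $r$ vertices, let $P$ be the path with $r$ vertices, directed if $F$ is. Put $M=r^{6b}$ and $D=M^{C+2}$. Form $G$ from $F$, and $G'$ from $P$, by attaching $D$ new leaves to each vertex. Call the new edges *pendant*. In the directed setting they point to the leaves. Then $n=r(D+1)$ is polynomial in $r$, and we can compute

$$W=\sum_{j=0}^{rD}w_{j+r-1}\binom{rD}{j}^2.$$

The index $j=M-r+1$ lies between $M/2$ and $M$. Its term shows that $W\ge M^{-CM}(D/M)^M=M^M\ge2^M$.

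Suppose that $F$ has a Hamiltonian path. Extend both this path and $P$ by $j_i$ pendant edges at the $i$-th vertex, for each $i$. The resulting subgraphs are isomorphic. There are at most $n^r$ vectors $(j_1,\dots,j_r)$, so the Cauchy–Schwarz inequality gives

$$N_{j+r-1}\ge\sum_{j_1+\dots+j_r=j}\ \prod_i\binom D{j_i}^2\ge n^{-r}\binom{rD}j^2.$$

Hence $k(G,G')\ge n^{-r}W$.

Suppose now that $F$ has no Hamiltonian path, and let $(S,S')$ be an isomorphic pair of connected subgraphs. Both are trees. We claim that $S$ has no pendant edge at some vertex of $F$. Otherwise the vertices of degree at least two in $S$ would be exactly the $r$ vertices of $F$. Their images would be all the vertices of $P$. Then $S'$ would contain $P$, and the preimage of $P$ would be a Hamiltonian path of $F$.

Each of $S,S'$ has at most $r-1$ edges that are not pendant. If it has $j+r-1$ edges, with $j\ge0$, it can thus be specified by $j$ pendant edges and $r-1$ further edges. By the claim,

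$$N_{j+r-1}\le r\binom{(r-1)D}{j}\binom{rD}jn^{4(r-1)}\le n^{4r}e^{-j/r}\binom{rD}j^2.$$

The terms with $j\ge r^4$ therefore contribute at most $n^{4r}e^{-r^3}W$ to the kernel. All other terms have $m+2\le2r^4$. By (1) they contribute at most

$$2r^4\cdot2^{(2r^4)^b}\,n^{8r^4}\le2^{r^{5b}}\le2^{r^{5b}-r^{6b}}W.$$

Altogether $k(G,G')\le2^{-r^3}W$.

The bounds in the two cases differ by a factor greater than $2^{2r^2}$, so an approximation within $2^{r^2}$ distinguishes them. It remains to choose $\eta$ with $n^\eta\le r^2$. □

Proposition 5 will show that the rate $m^{-Cm}$ is the right one. For constant and geometric weights, the factor can be made almost as large as possible.

**Theorem 3.** *Suppose that $\gamma^{-m}\le w_m\le\gamma^m$ for some $\gamma\ge1$ and all $m\ge1$. For every $\varepsilon>0$, approximating the subgraph kernel within a factor $2^{n^{2-\varepsilon}}$ is NP-hard. A factor $2^{O(n^2)}$ is achievable in polynomial time.*

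*Proof.* For the second statement, output $w_0N_0+w_1N_1$. This is exact if $N_1=0$. Otherwise it is at least $w_1$, while the omitted terms sum to at most $(4\gamma)^{n^2}$.

For the first statement, we reduce from deciding whether an undirected graph $F$ with $r$ vertices has a clique of size $\sigma$, where $3\le\sigma\le r$ [8]. Fix an integer $u\ge5$ with $5/(u+1)<\varepsilon$, and let $D=r^u$.

Form $G$ by replacing each vertex of $F$ by $D$ independent vertices and each edge by a complete bipartite graph. Let $G'$ be the complete graph on $\sigma D$ vertices. In the directed setting, orient $G$ arbitrarily and give $G'$ both directions of every edge. Then $n=r^{u+1}$. A connected subgraph of $G$ has between 1 and $n!$ copies in $G'$ if it has at most $\sigma D$ vertices, and none otherwise. Put

$$a=\binom\sigma2D^2,\qquad J=D^2/r,\qquad W=\sum_{m=J}^aw_m\binom am.$$

The term with $m=\lfloor a/(2\gamma)\rfloor$ is at least $2^m$, so $W\ge2^{\Omega(D^2)}$.

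If $F$ has a $\sigma$-clique, then $G$ has a connected subgraph with $\sigma D$ vertices and $a$ edges. Fix a spanning tree of it, with $h<n\le J$ edges. For $J\le m\le a$, the number of ways to extend this tree to $m$ of the $a$ edges is

$$\binom{a-h}{m-h}\ge\binom am\Big/\binom ah\ge n^{-2n}\binom am.$$

Hence $k(G,G')\ge n^{-2n}W$.

If $F$ has no $\sigma$-clique, then neither has $G$. By Turán's theorem, any $\sigma D$ vertices of $G$ span at most

$$\Big(1-\frac1{\sigma-1}\Big)\frac{(\sigma D)^2}2=\Big(1-\frac1{(\sigma-1)^2}\Big)a$$

edges. So $N_m\le n!\,2^ne^{-m/r^2}\binom am$ for $m\ge1$. By (1), the terms with $m<J$ sum to at most $2^{O(J\log n)}=2^{o(D^2)}$. Therefore

$$k(G,G')\le\big(n!\,2^ne^{-r^{2u-3}}+2^{-\Omega(D^2)}\big)W.$$

Since $u\ge5$, we have $n\log n=o(r^{2u-3})$. The two cases thus differ by a factor $2^{\Omega(r^{2u-3})}$, and $r^{2u-3}=n^{2-5/(u+1)}$. □

## 5 Algorithms and Computation

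This section gives algorithms that show where Theorems 1 and 2 stop, and then an exact algorithm for all graphs.

### 5.1 Forests without Large Binary Subtrees

The proof of Theorem 1 uses complete binary trees of growing depth. For forests of bounded degree this cannot be avoided.

**Proposition 4.** *Fix $\Delta\ge2$ and $h\ge1$. The kernel of two forests $G,G'$ of maximum degree at most $\Delta$ can be computed in polynomial time if $G$, ignoring directions, contains no subdivision of the complete binary tree of depth $h$.*

*Proof.* Deleting an edge splits a component of $G$ or $G'$ into two trees. Root each at its end of the edge and call it a *branch*. There are $O(n)$ branches, and the subtrees at the children of the root of a branch are again branches. In the directed setting, mark each vertex of a branch with the direction of its parent edge, using the deleted edge for the root, and require isomorphisms to preserve marks.

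For a list of branches $R_1,\dots,R_j$, let $I_a(R_1,\dots,R_j)$ count the tuples $(S_1,\dots,S_j)$ of mutually isomorphic root subtrees $S_i\subseteq R_i$ with $a$ vertices. This is zero if the marks of the roots differ. Otherwise $I_1=1$, and for $a>1$ we derive a recurrence.

Consider such a tuple in which each root has $b$ children. An *alignment* orders the children of each root so that all $S_i$ show the same sequence $(X_1,\dots,X_b)$ of subtree types. If the distinct types have multiplicities $n_1,n_2,\dots$, there are $b!\,(n_1!\,n_2!\cdots)^{j-1}$ alignments. So we may count aligned tuples instead, each weighted by the reciprocal of this number.

This weight depends only on which $X_i$ are equal, and we expand it by (3). Fix the following data:

- the number $b$ and a partition $P$ of $[b]$;
- an ordered choice of $b$ distinct children of the root of each $R_i$;
- a size $a_\beta\ge1$ for each block $\beta$ of $P$, with $\sum_\beta|\beta|a_\beta=a-1$.

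The number of aligned tuples with these data whose types are constant on the blocks of $P$ is a product over the blocks. The factor for $\beta$ is $I_{a_\beta}$, evaluated on the $j|\beta|$ branches chosen for the positions in $\beta$. This expresses $I_a$ through values with smaller index.

A tree with $a\ge2$ vertices has exactly one *centroid*. This is either a vertex whose removal leaves only components with fewer than $a/2$ vertices, or an edge whose removal leaves two components with $a/2$ vertices. Isomorphisms preserve centroids. So $N_{a-1}(G,G')$ is obtained by summing one step of the recurrence, with $j=2$, over all possible pairs of centroids. For two vertices, all neighbors count as children and the sizes must be below $a/2$. For two edges, the two ends act as the children, $b=2$, and both sizes are $a/2$.

It remains to bound the length of the lists. Let the *rank* of a branch be the largest depth of a complete binary tree of which it contains a subdivision running away from the root. The branch at a child never has larger rank than its parent branch. Of the branches at two distinct children, at least one has smaller rank.

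The first step produces lists of length at most $2\Delta$. Each contains a branch of $G$ and so has minimum rank below $h$. Later a list grows only when $|\beta|\ge2$. It then grows by a factor of at most $\Delta$, and its minimum rank drops. Hence no list is longer than $2\Delta^h$. There are polynomially many values to tabulate, each given by polynomially many terms. □

A class of graphs is *closed under topological minors* if it contains $H$ whenever one of its members has a subdivision of $H$ as a subgraph.

**Corollary 2.** *Let $\mathcal C$ be a class of undirected forests of bounded degree that is closed under topological minors. For every weight sequence, the subgraph kernel on $\mathcal C$ is #P-hard if $\mathcal C$ contains all trees of maximum degree at most three, and computable in polynomial time otherwise.*

*Proof.* The first case is Theorem 1. Every tree of maximum degree at most three is a subgraph of a complete binary tree. So in the second case some complete binary tree is not in $\mathcal C$. Then no member contains a subdivision of it, and Proposition 4 applies. □

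### 5.2 Rapidly Decreasing Weights

If the weights decrease faster than Theorem 2 allows, large subgraphs can be ignored.

**Proposition 5.** *Suppose that, for every $C$, we have $w_m\le m^{-Cm}$ for all large $m$. Then for every $\delta>0$ the kernel can be approximated within a factor $1+2^{-n^\delta}$ in time $n^{O(n^\delta)}$.*

*Proof.* Compute the terms with $m\le n^\delta$ by enumeration. For large $n$ and $m>n^\delta$ we have $w_m\le m^{-5m/\delta}\le n^{-5m}$. By (1), the omitted terms sum to at most $2n^{-n^\delta}$. If any of them is nonzero, the computed part is at least $w_1$. This gives the stated factor for large $n$, and the remaining inputs are solved exactly. □

For such weights, approximation within any fixed factor greater than one is not *NP*-hard unless every problem in *NP* can be solved in time $2^{O(n^\delta)}$ for every $\delta>0$.

### 5.3 General Graphs

Enumerating all pairs of subgraphs takes time $2^{\Theta(n^2)}$ on dense graphs. There are only $n^{O(n)}$ partial maps between the vertex sets, but summing over them counts each pair once per automorphism. We correct for this using four known facts about groups.

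1. Every finite group is generated by a solvable subgroup and one further element [1, Theorem A]. This depends on the classification of finite simple groups.
2. The symmetric group on $v$ points has at most $2^{17v}$ conjugacy classes of maximal solvable subgroups [12, Lemma 3.2].
3. Its solvable subgroups have order at most $24^{(v-1)/3}$ [4, Theorem 3].
4. A finite group acting on $N\ge1$ points has a subgroup with the same orbits that is generated by at most $\log_2N$ elements (Lovász; see [16, Theorem 3.2]).

**Proposition 6.** *All numbers $N_m(G,G')$, and hence the subgraph kernel, can be computed in time $n^{O(n)}$.*

*Proof.* For a nonempty $U\subseteq\mathcal V(G)$ and an injection $\pi:U\to\mathcal V(G')$, let $E_\pi$ be the set of edges of $G[U]$ that $\pi$ maps to edges of $G'$. Call $A\subseteq E_\pi$ *valid* if $|A|=m$ and $(U,A)$ is connected. An isomorphic pair $(S,S')$ admits exactly $|\mathrm{Aut}(S)|$ isomorphisms, so

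$$N_m=\sum_{U,\pi}\ \sum_{A\text{ valid}}\frac1{|\mathrm{Aut}(U,A)|}.$$

It suffices to evaluate the inner sum for fixed $m,U,\pi$.

Let $X$ be the set of all possible edges on $U$. Let $\mathcal P$ be the set of partitions of $X$ into the orbits of some subgroup of $\mathrm{Sym}(U)$. We bound $|\mathcal P|$ by adapting an argument of Pyber, presented in [16].

By fact 1, any subgroup has the form $\langle K,g\rangle$ with $K$ solvable. Its orbits on $X$ depend only on $g$ and on the orbits of $K$. By fact 4 we may therefore assume that $K$ is generated by at most $2\log_2n$ elements, all lying in one maximal solvable subgroup. Facts 2 and 3 now give

$$|\mathcal P|\le n!\cdot\big(n!\,2^{17n}\big)\cdot\big(24^{n/3}\big)^{2\log_2n}=n^{O(n)}.$$

We can list $\mathcal P$ in time $n^{O(n)}$. Start with the partition into singletons, and repeatedly join each partition found with the partition of $X$ into the cycles of each permutation of $U$.

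Let $P(A)\in\mathcal P$ be the orbit partition of $\mathrm{Aut}(U,A)$. As $A$ is a union of its blocks, $\mathrm{Aut}(U,A)$ consists of exactly the permutations that preserve every block of $P(A)$. So the order of this group can be found from $P(A)$ by trying all permutations. It remains to compute, for each $Q\in\mathcal P$, the number $\beta(Q)$ of valid sets with $P(A)=Q$.

For $P\in\mathcal P$, let $\alpha(P)$ be the number of valid sets that are unions of blocks of $P$. A set $A$ is such a union exactly when $P$ refines $P(A)$. Indeed, if it is such a union, then a group with orbit partition $P$ is contained in $\mathrm{Aut}(U,A)$, and the converse is immediate. Hence

$$\alpha(P)=\sum_{Q\in\mathcal P:\ P\text{ refines }Q}\beta(Q).$$

This triangular system determines $\beta$ from $\alpha$.

Finally, the sum of $(-1)^{|\rho|-1}(|\rho|-1)!$ over all partitions $\rho$ of a nonempty set is 1 if the set has one element and 0 otherwise. Applying this to the set of components of $(U,A)$ shows that $\alpha(P)$ is the coefficient of $z^m$ in

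$$\sum_{\rho}(-1)^{|\rho|-1}(|\rho|-1)!\prod_O\big(1+z^{|O|}\big).$$

Here $\rho$ ranges over the partitions of $U$, and $O$ over the blocks of $P$ that lie in $E_\pi$ and contain no edge between different blocks of $\rho$. All steps take time $n^{O(n)}$. □

## 6 Discussion and Related Work

The subgraph kernel and its *NP*-hardness are due to Gärtner, Flach and Wrobel [5]. Their reduction in fact counts Hamiltonian paths, so #*P*-hardness on general graphs is implicit there. Isolating features by signed sums of feature vectors, as in (2) and (4), is also their idea. The use of polynomial interpolation in counting reductions goes back to Valiant [15].

The closest earlier result on trees is the #*P*-hardness of a kernel for labeled unordered trees, by Kashima, Sakamoto and Koyanagi [9]. To our knowledge it requires vertices of unbounded degree. Roth [13] showed that counting the copies of one tree in another is #*P*-hard, but that problem is polynomial for bounded degree. Goldberg and Jerrum [6] showed that counting the isomorphism types of subtrees of a tree is #*P*-complete. They too obtain hardness from coincidences between subtrees, but they count each type once, whereas the kernel multiplies numbers of occurrences. Theorem 1 holds without labels, with degree three and for all weights.

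Kriege and Mutzel [10] distinguish between counting isomorphic pairs and counting isomorphisms, and they relate the two, for induced subgraphs, by the factor $1/|\mathrm{Aut}|$. Proposition 6 starts from the same identity and sums this factor without enumerating the subgraphs. Its bound on the number of orbit partitions follows Pyber's method for counting minimally transitive groups, as written up by Xia and Zheng [16].

The running time in Proposition 6 has the same form as that of exhaustive search for subgraph isomorphism. Cygan et al. [3] proved the latter optimal under the Exponential Time Hypothesis. As recent preprints refute that hypothesis (see [11]), we claim no matching lower bound. None of our results depends on it.

Blowing up an instance until its solutions dominate a count is a standard technique, used for example by Jerrum, Valiant and Vazirani [7]. Theorems 2 and 3 apply it to pairs of subgraphs under prescribed weights. We know of no earlier inapproximability result for this kernel.

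## 7 Conclusions and Future Work

The subgraph kernel is #*P*-hard on unlabeled trees of maximum degree three, although each of its features is easy to compute there. On forests of bounded degree, large binary subtrees are the only obstacle. On general graphs, approximation is *NP*-hard for weights down to $m^{-O(m)}$ and takes subexponential time for weights $m^{-\omega(m)}$.

Several questions remain. Our reduction for trees uses cancellation, so an approximation scheme for two trees may still exist. Our approximation results concern relative error, and they do not settle whether the normalized kernel $k(G,G')/\sqrt{k(G,G)\,k(G',G')}$ can be estimated with small additive error. It would also be interesting to extend Corollary 2 to graphs with cycles, such as those that arise from molecules.
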